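# Convergent Backpropagation-Free Training via Graded Fenchel–Young Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

LIFTY trains a neural network with one closed-form update per layer and never differentiates the activation function. Its existing convergence theory excludes regularizers and ReLU, and assumes a descent inequality along the trajectory. We show that, for cross-entropy classification, its hypotheses force every limit network to be a constant classifier. We then remove the descent hypothesis by letting the layer penalties grow at strictly ordered rates. For every nondecreasing Lipschitz activation, every convex regularizer and every batch size, bounded runs almost surely accumulate only at stationary points of the original regularized problem. For the usual activations, losses and regularizers, the whole sequence converges. Among sublinear power-law penalties, the ordering of the rates is necessary and sufficient. The main tool is a uniform estimate, valid across kinks of the activation, showing that one sweep approximates the gradient of the lifted objective minimized over all activations.

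## 1 Introduction

Lifted training treats hidden activations as variables and penalizes their disagreement with the forward pass. Anonymous (2027), hereafter *the source paper*, uses Fenchel–Young gaps as penalties. Its algorithm, LIFTY, runs a forward pass, corrects each activation once, and updates each weight matrix once.

Theorems 1–3 of the source paper give stationarity for the original problem and, under further conditions, convergence of the iterates. They concern full batches, fixed penalties and no regularizer. They also assume that resetting the activations raises the lifted objective by only a summable amount (Assumption 2 there). The extension to regularizers through growing penalties is left open.

We solve that problem without changing the update formulas. Our contributions are as follows.

- **Convergence without a descent hypothesis.** Theorems 1 and 2 cover regularizers, mini-batches of size one and activations such as ReLU. For coercive objectives we also prove boundedness of the iterates with high probability. Theorem 3 gives iteration complexities.
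- **An exact condition on the penalties.** Take steps $\gamma/k$ and penalties $\mu_l=k^{b_l}$ with $0\le b_l<1$. The guarantees hold for all problems if and only if $b_1>\dots>b_{L-1}>0$ (Corollary 1).

Table 1: Guarantees for LIFTY on the original training problem.

| | Source paper | This paper |
|---|---|---|
| Descent hypothesis | required | none |
| Activation | Lipschitz, strictly increasing | Lipschitz, nondecreasing |
| Regularizer | none | any closed proper convex function |
| Bounded iterates | assumed | proved if coercive (with high probability for random runs) |
| Mini-batches | bound on lifted gradients only | almost sure convergence |
| Complexity | none | $O(\varepsilon^{-2})$ full batch, $O(\varepsilon^{-4})$ mini-batch, for smooth activations |

**Notation.** Layer $l\in\{1,\dots,L\}$, with $L\ge2$, has parameters $W_l=[A_l,c_l]$. We write $\bar x=(x,1)$, so $W_l\bar x=A_lx+c_l$, and $W=(W_l)_l\in\mathbb R^N$. Norms are Euclidean, except for the spectral norm $\|\cdot\|_2$. The symbol $\partial$ denotes the convex or Clarke subdifferential. The constant $C$ may change from line to line. It may depend on the problem, the initial point, the ball under consideration and the fixed schedule parameters, but not on the iteration or the current penalties.

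## 2 Related work on the convergence of lifted training

For a sample $i\in\{1,\dots,n\}$ with input $p_1$, the forward pass is $z_{l+1}=W_l\bar p_l$ and $p_l=\sigma(z_l)$. The training problem is

$$\min_W\ f(W)+G(W),\qquad f=\frac1n\sum_{i=1}^nf_i,\quad f_i(W)=\ell_i(z_{L+1}),\quad G(W)=\sum_{l=1}^LG_l(W_l).\tag{1}$$

We omit $i$ when discussing one sample.

Block-convex relaxations of (1) were developed by Li et al. (2020), Gu et al. (2020) and Wang & Benning (2023). Zeng et al. (2019) prove convergence of block coordinate descent to critical points of a penalized objective. Augmented Lagrangian methods recover the network constraints by solving inner subproblems, for smooth activations (Evens et al., 2021) or leaky ReLU (Liu et al., 2022). Akiyama (2025) obtains global minima with a different block method under structural assumptions.

Geometrically weighted layers appear in Xie & Seung (2003) and Zach & Estellers (2019). The closest work is Zach (2021). It studies the reduced objective used below, bounds the error in value for a single nesting level, and proposes a finite-difference sweep similar to LIFTY's. These works and Høier et al. (2023) recover backpropagation in a weak-feedback limit. For ReLU, such an approximation cannot be uniform in $W$, because the update is continuous while $\nabla f$ jumps. We instead compare the update with the gradient of the reduced objective, and this comparison is uniform.

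For methods with access to derivatives, Davis et al. (2020) prove subsequential convergence on tame nonsmooth functions. Convergence of the iterates is studied by Lai & Song (2025) and Qiu et al. (2023). Our Theorem 1 needs no tameness.

We use several known devices. The Kurdyka–Łojasiewicz (KL) summation follows Attouch et al. (2010), and KL arguments with a vanishing smoothing parameter are developed by Tao (2026) and Xu et al. (2026). Our auxiliary sequence is in the spirit of perturbed iterate analysis (Mania et al., 2017). Random smoothing follows Ermoliev et al. (1995) and Flaxman et al. (2005).

## 3 Regularized lifted training with graded penalties

**Assumption 1.** The activation $\sigma:\mathbb R\to\mathbb R$ is nondecreasing and $L_\sigma$-Lipschitz. Each $\ell_i$ is nonnegative and has a locally Lipschitz gradient. Each $G_l$ is proper, convex and lower semicontinuous.

This assumption is in force throughout. Let $\psi^*(u)=\int_0^u\sigma$, let $\psi$ be its convex conjugate, and let $\Psi,\Psi^*$ be the coordinatewise sums. Then $\Psi$ is $1/L_\sigma$-strongly convex, and $u\in\partial\Psi(v)$ if and only if $v=\sigma(u)$. Hence

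$$B(u,v):=\Psi^*(u)+\Psi(v)-\langle u,v\rangle\ge\frac{\|v-\sigma(u)\|^2}{2L_\sigma},\qquad B(u,\sigma(u))=0.\tag{2}$$

**Definition 1 (Stationarity).** Let $\mathcal D(W)$ be the set of sample averages of $(\delta_{l+1}\bar p_l^\top)_{l=1}^L$, where, for each sample,

$$\delta_{L+1}=\nabla\ell(z_{L+1}),\qquad\delta_l=S_lA_l^\top\delta_{l+1},$$

and $S_l$ is diagonal with $(S_l)_{jj}\in\partial\sigma((z_l)_j)$. The point $W$ is *stationary* if $0\in\mathcal D(W)+\partial G(W)$. It is *Clarke stationary* if $0\in\partial f(W)+\partial G(W)$.

The first condition is the multiplier rule for the forward-pass constraints. When $\sigma$ is $C^1$ near every pre-activation, both conditions read $0\in\nabla f(W)+\partial G(W)$.

For penalties $\mu_1,\dots,\mu_{L-1}>0$, set $\mu_L=1$ and

$$\tau_l=\mu_l/\mu_{l-1}\quad(2\le l\le L),\qquad\tau=\tau(\mu)=\max_l\tau_l.$$

We call the penalties *graded* when $\tau$ is small. With $x_1=p_1$ and $x=(x_2,\dots,x_L)$, the lifted and reduced objectives are

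$$F_{i,\mu}(W,x)=\ell_i(W_L\bar x_L)+\sum_{l=1}^{L-1}\mu_lB(W_l\bar x_l,x_{l+1}),\qquad U_{i,\mu}(W)=\min_xF_{i,\mu}(W,x).$$

Write $U_\mu=\frac1n\sum_iU_{i,\mu}$. Under grading, this is a smooth approximation of $f$.

**Proposition 1 (Reduced objective).** For every ball of weights there are $C$ and $\tau_0\in(0,1]$ such that the following hold on the ball whenever $\tau(\mu),\tau(\mu')\le\tau_0$.

(a) $F_{i,\mu}(W,\cdot)$ has a unique minimizer $x^*$, and $\nabla U_{i,\mu}(W)=\nabla_WF_{i,\mu}(W,x^*)$. This gradient is bounded by $C$ and is $C\mu_1$-Lipschitz.

(b) $|U_\mu-f|\le C\tau$ and $|U_\mu-U_{\mu'}|\le C\sum_l|1/\mu_l-1/\mu_l'|$.

(c) If $W^j\to W$ and $\tau(\mu^j)\to0$, every cluster point of $\nabla U_{\mu^j}(W^j)$ lies in $\mathcal D(W)$. If $\sigma$ has a locally Lipschitz derivative, then $\|\nabla U_\mu-\nabla f\|\le C\tau$.

## 4 The backpropagation-free algorithm

### 4.1 Updating the activations and the weights

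After the forward pass, LIFTY computes, in the order $l=L,\dots,2$,

$$\begin{aligned}x_L&=\sigma\big(z_L-\tau_LA_L^\top\nabla\ell(z_{L+1})\big),\\x_l&=\sigma\big(z_l-\tau_l\kappa_lA_l^\top(p_{l+1}-x_{l+1})\big),\qquad\kappa_l=\big(1+\tau_lL_\sigma^2\|A_l\|_2^2\big)^{-1}.\end{aligned}\tag{3}$$

These are equations (34) and (15) of the source paper. The weight direction $g_{i,\mu}(W)=\nabla_WF_{i,\mu}(W,x)$ has blocks

$$\mu_l\big(\sigma(W_l\bar x_l)-x_{l+1}\big)\bar x_l^\top\quad(l<L),\qquad\nabla\ell(W_L\bar x_L)\,\bar x_L^\top\quad(l=L).\tag{4}$$

Formula (4) multiplies errors in the activations by large penalties. The next result shows that one sweep is nevertheless accurate enough.

**Proposition 2 (One sweep suffices).** In the setting of Proposition 1,

$$\|x_l-p_l\|\le\frac C{\mu_{l-1}},\qquad\|x_l-x_l^*\|\le\frac{C\tau}{\mu_{l-1}},\qquad\|g_{i,\mu}(W)-\nabla U_{i,\mu}(W)\|\le C\tau.$$

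### 4.2 From fixed penalties to continuation

Fix exponents with $m_L=0$ and $m_{l-1}\ge m_l+1$, for example $m_l=L-l$.

**Algorithm 1 (LIFTY with graded penalties).** Start from $W^{k_0}=W^\circ\in\operatorname{dom}G$. For $k=k_0,k_0+1,\dots$:

1. Set $\mu_l=t_k^{-m_l}$.
2. Draw a batch of fixed size uniformly, independently of the past.
3. Compute (3) and (4) at $W^k$, and let $g^k$ be the batch average of the directions.
4. Set $W^{k+1}=\operatorname{prox}_{\gamma_kG}(W^k-\gamma_kg^k)$.

Step 4 separates over layers. It is the source paper's weight update with layer step $\gamma_k\mu_l$ and batch averages in place of sums. We analyze three regimes, each with a comparison function $V_t$ and an exponent $m$.

| Regime | Additional conditions | $V_t(W)$ | $m$ |
|---|---|---|---|
| I | none | $U_\mu(W)$ with $\mu_l=t^{-m_l}$ | $m_1$ |
| II | $\sigma$ has a locally Lipschitz derivative | $f(W)$ | $0$ |
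| III | $m_{l-1}\ge m_l+2$, and step 3 is run at $W^k+t_k\zeta_k$ | $\mathbb Ef(W+t\zeta)$ | $1$ |

Here $\zeta$ and the $\zeta_k$ are uniform on the unit ball of $\mathbb R^N$, independent of each other and of the batches. We set $V_0=f$. A run is *deterministic* if it uses full batches in regime I or II.

## 5 Convergence guarantees

In Theorems 1 and 2, let $k_0\ge1$, $\gamma_k=\gamma k^{-a}$ and $t_k=k^{-b}$, with $\gamma,b>0$ and $0<a\le1$.

**Theorem 1 (Stationarity for the original problem).** Suppose that

$$a+2b>1,\qquad2a-mb>1.\tag{5}$$

For deterministic runs, the second condition may be replaced by $a>mb$.

(a) Almost surely on the event that $(W^k)$ is bounded, the activations (3) differ from the forward pass at $W^k$ by $O(t_k)$, and every limit point of $(W^k)$ is stationary for (1). In regime III, the conclusion is Clarke stationarity.

(b) If $f+G$ has bounded sublevel sets and $k_0$ is large enough, then $(W^k)$ is bounded with probability at least $1-2k_0^{-2}$. Deterministic runs are then always bounded.

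If $\operatorname{dom}G$ is bounded, every run is bounded for every $k_0$. To obtain a single limit, we add a condition on the problem data.

**Assumption 2 (Tameness).** In regimes I and II, $\sigma$, the $\ell_i$ and $G$ are definable in a common o-minimal expansion of the real field. In regime III, the restrictions of $\sigma$ and the $\ell_i$ to compact boxes are globally subanalytic, and $G$ is definable in $\mathbb R_{\rm an,exp}$.

Both versions cover ReLU, leaky ReLU, sigmoid, tanh and softplus. They also cover squared and cross-entropy losses, weight decay, $\ell_1$ and group penalties, and the corresponding norm constraints.

**Theorem 2 (Convergence of the iterates).** Let Assumption 2 hold, and suppose that

$$a+b>1,\qquad3a-mb>2.\tag{6}$$

Almost surely on the event that it is bounded, $(W^k)$ converges to a stationary point of (1). In regime III, it converges to a Clarke stationary point. For deterministic runs, the second condition may be replaced by $a>mb$, and the weights and activations have finite length.

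For $a=1$, both (5) and (6) reduce to $mb<1$.

**Theorem 3 (Complexity).** Let $\operatorname{dom}G$ be bounded. Run Algorithm 1 from $k_0=0$ with constant $t$ and $\gamma$. There are $C,t_0>0$, independent of $t,\gamma,K$, such that for $t\le t_0$ and $\gamma\le t^m/C$,

$$\frac1K\sum_{k=1}^K\mathbb E\big\|W^k-\operatorname{prox}_G\big(W^k-\nabla V_t(W^k)\big)\big\|^2\le C\Big(\frac1{\gamma K}+t^2+\gamma t^{-m}\Big).$$

The last term is absent for deterministic runs.

Take $t=\varepsilon$. The bound is $O(\varepsilon^2)$ after $O(\varepsilon^{-2-m})$ deterministic iterations with $\gamma\asymp\varepsilon^m$, or after $O(\varepsilon^{-4-m})$ stochastic iterations with $\gamma\asymp\varepsilon^{2+m}$. In regime II, $V_t=f$ and $m=0$, so these are the usual orders for proximal gradient descent and its stochastic version.

## 6 Why the penalties must be graded

We first describe what forward consistency entails when the penalties are fixed.

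**Proposition 3 (Fixed penalties).** Let $\sigma$ be injective, and let the loss be softmax cross-entropy with every class present in the data. Run full-batch LIFTY with fixed penalties. Suppose that, along a subsequence, $W^k\to W^*$ and $x_L-p_L\to0$ for every sample. Then the network $W^*$ predicts the same distribution for every input.

The hypotheses of the source paper's Theorem 1 make $\sigma$ injective and, by its Corollary 1, give $x_L-p_L\to0$. For this loss, they can therefore hold only on runs whose limit classifiers are constant.

Making all penalties diverge is not enough either.

**Proposition 4 (Grading is necessary).** For each $L\ge2$, there is a one-sample problem satisfying Assumptions 1 and 2, with bounded $\operatorname{dom}G$, that has the following property. Run LIFTY without perturbations, with any positive penalties $\mu^k$ and any positive steps with $\sum\gamma_k=\infty$. If all limit points are stationary and $x_L-p_L\to0$, then $\liminf_k\tau(\mu^k)=0$.

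**Corollary 1.** Run LIFTY without perturbations, with $\gamma_k=\gamma/k$ and $\mu_l=k^{b_l}$, where $0\le b_l<1$ for $l<L$. The following are equivalent.

1. For every problem satisfying Assumption 1, bounded runs almost surely satisfy $x_l-p_l\to0$ for all $l$ and have only stationary limit points.
2. $b_1>b_2>\dots>b_{L-1}>0$.

When these hold, bounded runs converge almost surely under Assumption 2.

## 7 Conclusion

With graded penalties, one LIFTY sweep gives an approximate gradient of a smooth reduced objective. This yields convergence for the original regularized problem without a descent hypothesis.

Some limitations remain. Our constants may grow exponentially with depth, and the complexity exponent in regime I grows with $L$. At kinks, we prove Clarke stationarity only with the perturbation of regime III. For noncoercive objectives, the conclusions remain conditional on boundedness. We assume exact arithmetic and report no experiments.

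## A Mathematical facts

**Fact 1** (Clarke, 1983). The Clarke subdifferential of a locally Lipschitz function is convex and compact valued, upper semicontinuous, and contains the gradient wherever it exists. In one variable, every secant slope belongs to the subdifferential at an intermediate point.

**Fact 2** (divergence theorem; see Flaxman et al., 2005). If $\chi$ is Lipschitz near the closed ball of radius $t$ around $W$, then

$$\nabla_W\mathbb E\chi(W+t\zeta)=\mathbb E\nabla\chi(W+t\zeta)=\frac Nt\,\mathbb E[\chi(W+t\zeta')\zeta'],$$

where $\zeta'$ is uniform on the unit sphere.

**Fact 3** (Speissegger, 1999; Cluckers & Miller, 2011). Every o-minimal expansion of the real field has an o-minimal expansion closed under antiderivatives of continuous functions on intervals. That expansion defines all real powers. Parametric integrals of bounded, compactly supported, globally subanalytic functions are definable in the o-minimal structure $\mathbb R_{\rm an,exp}$.

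**Fact 4** (KL inequality; Bolte et al., 2007; Attouch et al., 2010). Let $H$ be proper, lower semicontinuous and definable, with bounded domain, and let $E\in\mathbb R$. There are $\rho>0$ and a continuous concave $\varphi:[0,\rho)\to[0,\infty)$, with $\varphi(0)=0$ and continuous $\varphi'>0$ on $(0,\rho)$, such that

$$\varphi'(H(Z)-E)\,\|v\|\ge1$$

whenever $E<H(Z)<E+\rho$ and $v$ is a limiting subgradient of $H$ at $Z$.

**Fact 5** (Fermat and sum rules; Rockafellar & Wets, 1998, 10.1 and 10.10). If $H$ is proper and lower semicontinuous and $Z\in\operatorname{dom}H$ locally minimizes $H+M\|\cdot-Z\|$, then $H$ has a limiting subgradient of norm at most $M$ at $Z$.

## B Proofs

### B.1 The reduced objective

*Proof of Proposition 1.* We fix a sample and work on a slightly larger ball. Since $\tau\le1$, we have $\mu_1\ge\dots\ge\mu_L=1$, and $1/\mu_l\le\tau$ for $l<L$.

**Step 1: existence.** The forward pass gives $F_{i,\mu}(W,p)=f_i(W)\le C$. By (2), any $x$ with $F_{i,\mu}(W,x)\le f_i(W)$ satisfies $\|x_{l+1}-\sigma(W_l\bar x_l)\|\le C$. Induction on $l$ gives $\|x\|\le C$. By lower semicontinuity, minimizers exist, and they all obey this bound.

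**Step 2: optimality conditions.** For any minimizer $x^*$, put $u_l=W_{l-1}\bar x^*_{l-1}$ and $\delta_{L+1}=\nabla\ell(u_{L+1})$. For $2\le l\le L$, put

$$\delta_l=\mu_{l-1}(\sigma(u_l)-x_l^*),\qquad w_l=A_l^\top\delta_{l+1}/\mu_{l-1}.$$

Optimality in $x_l$ reads $0\in\mu_{l-1}(\partial\Psi(x_l^*)-u_l)+A_l^\top\delta_{l+1}$. Therefore

$$x_l^*=\sigma(u_l-w_l),\qquad\delta_l=S_lA_l^\top\delta_{l+1}.\tag{7}$$

Here $S_l$ is the diagonal matrix of secant slopes of $\sigma$ between $u_l$ and $u_l-w_l$. Where the two endpoints coincide, we use any element of $\partial\sigma$.

The slopes lie in $[0,L_\sigma]$. Backward induction thus gives $\|\delta_l\|\le C$ and $\|w_l\|\le C/\mu_{l-1}$. Also,

$$\|x_l^*-p_l\|\le C\|x_{l-1}^*-p_{l-1}\|+C/\mu_{l-1}.$$

Forward induction, with $x_1^*=p_1$ and $1/\mu_{l-2}\le\tau/\mu_{l-1}$ for $l\ge3$, yields

$$\|x_l^*-p_l\|\le C/\mu_{l-1}\quad(l\le L),\qquad\|u_l-z_l\|\le C\tau/\mu_{l-1}\quad(l\le L+1).\tag{8}$$

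**Step 3: part (a).** We have $w_l=\tau_lA_l^\top(\sigma(u_{l+1})-x^*_{l+1})$ for $l<L$, and $w_L=\tau_LA_L^\top\nabla\ell(u_{L+1})$. In each case $w_l/\tau_l$ is a locally Lipschitz function of $(W,x^*)$ that does not involve $\mu$.

Take minimizers at $W$ and $W'$. Let $d_l$ be the distance between their $l$-th blocks, and let $d=\max_ld_l$. By (7),

$$d_1=0,\qquad d_l\le C\big(\|W-W'\|+d_{l-1}+\tau d\big).$$

Induction gives $d\le C(\|W-W'\|+\tau d)$. For small $\tau_0$, it follows that $d\le C\|W-W'\|$. Hence the minimizer $x^*(W)$ is unique and Lipschitz in $W$.

The difference $U_{i,\mu}(W')-U_{i,\mu}(W)$ lies between the values of $F_{i,\mu}(W',x)-F_{i,\mu}(W,x)$ at $x=x^*(W')$ and $x=x^*(W)$. By (4), $\nabla_WF_{i,\mu}$ is $C\mu_1$-Lipschitz in $(W,x)$ on bounded sets. So $U_{i,\mu}$ is differentiable, and

$$\nabla U_{i,\mu}(W)=\nabla_WF_{i,\mu}(W,x^*)=\big(\delta_{l+1}(\bar x_l^*)^\top\big)_{l=1}^L\tag{9}$$

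is bounded by $C$ and $C\mu_1$-Lipschitz.

**Step 4: part (b).** By (8),

$$0\le f_i(W)-U_{i,\mu}(W)\le\ell(z_{L+1})-\ell(u_{L+1})\le C\tau.$$

Next, (7) and the Fenchel equality give

$$B(u_l,x_l^*)=\Psi^*(u_l)-\Psi^*(u_l-w_l)-\langle\sigma(u_l-w_l),w_l\rangle\le\tfrac{L_\sigma}2\|w_l\|^2\le C\mu_{l-1}^{-2}.$$

Using $x^*$ as a trial point for $\mu'$, we obtain

$$U_{i,\mu'}-U_{i,\mu}\le C\sum_l\frac{|\mu_l'-\mu_l|}{\mu_l^2}=C\sum_l\frac{\mu_l'}{\mu_l}\Big|\frac1{\mu_l}-\frac1{\mu_l'}\Big|.$$

The set $\{\tau(\mu)\le\tau_0\}$ is convex in the variables $1/\mu_l$. Divide the segment between the two parameter vectors into pieces on which each $\mu_l$ changes by a factor of at most two, and sum the estimates. Exchanging $\mu$ and $\mu'$ completes (b).

**Step 5: part (c).** Both $u_l$ and $u_l-w_l$ are within $C\tau$ of $z_l$. By Fact 1, $(S_l)_{jj}\in\partial\sigma(y)$ for some $y$ within $C\tau$ of $(z_l)_j$. Extract a subsequence on which all the $S_l$ converge, for all samples, and pass to the limit in (7)–(9). This gives the first claim. If $\sigma'$ is locally Lipschitz, then $S_l=\operatorname{diag}\sigma'(z_l)+O(\tau)$, and the same formulas give the second. ∎

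### B.2 Accuracy of one sweep

*Proof of Proposition 2.* We prove the second bound by backward induction, comparing the arguments of $\sigma$ in (3) and (7). For $l=L$, (8) gives

$$\|x_L-x_L^*\|\le C\|u_L-z_L\|+C\tau_L\|u_{L+1}-z_{L+1}\|\le C\tau/\mu_{L-1}.$$

For $l<L$, write

$$\begin{aligned}&(\sigma(u_{l+1})-x^*_{l+1})-\kappa_l(p_{l+1}-x_{l+1})\\&\qquad=(\sigma(u_{l+1})-p_{l+1})+(1-\kappa_l)(p_{l+1}-x^*_{l+1})+\kappa_l(x_{l+1}-x^*_{l+1}).\end{aligned}$$

Each term on the right has norm at most $C\tau/\mu_l$. For the first, use (8). For the second, use (8) and $0\le1-\kappa_l\le C\tau$. For the third, use the induction hypothesis. Since $\tau_l/\mu_l=1/\mu_{l-1}$,

$$\|x_l-x_l^*\|\le C\|u_l-z_l\|+C\tau_l\tau/\mu_l\le C\tau/\mu_{l-1}.$$

The first bound now follows from (8). Finally, the $l$-th blocks of (4) and (9) differ by at most

$$C\mu_l\big(\|x_l-x_l^*\|+\|x_{l+1}-x^*_{l+1}\|\big)\le C\tau,$$

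where the second norm is omitted for $l=L$. ∎

### B.3 Estimates common to the three regimes

Let $h_t(W)$ be the expectation of the direction computed in step 3 of Algorithm 1, at weights $W$ and parameter $t$.

**Lemma 1.** For every ball there are $C,t_0>0$ such that, on the ball and for $0<t\le t_0$:

1. $\nabla V_t$ is $Ct^{-m}$-Lipschitz.
2. $|V_t-V_{t'}|\le C|t-t'|$ for $t'\in[0,t_0]$.
3. The computed direction has norm at most $C$, and $\|h_t-\nabla V_t\|\le Ct$.
4. If $W^j\to W$ and $t_j\to0$, the cluster points of $\nabla V_{t_j}(W^j)$ lie in $\mathcal D(W)$ in regimes I and II, and in $\partial f(W)$ in regime III.

*Proof.* In regimes I and II, we have $\tau\le t$, and $1/\mu_l=t^{m_l}$ is Lipschitz on $[0,1]$. All claims follow from Propositions 1 and 2.

In regime III, $f$ is locally Lipschitz. This gives claim 2 directly, and claim 1 by the last formula of Fact 2. Claim 4 follows from $\nabla V_t(W)=\mathbb E\nabla f(W+t\zeta)$ and Fact 1.

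For claim 3, note that $\tau\le t^2$. Propositions 1 and 2, on a larger ball, bound the direction and give

$$h_t(W)=\mathbb E\nabla U_\mu(W+t\zeta)+O(t^2).$$

Fact 2 applied to $\chi=U_\mu-f$ shows that this expectation differs from $\nabla V_t(W)$ by at most $(N/t)\,Ct^2$. ∎

**Lemma 2 (One step).** In the setting of Lemma 1, let $\Lambda$ be a Lipschitz constant of $\nabla V_t$, and let $\gamma\Lambda\le1/2$ and $\theta\ge0$. Suppose that $W$, $Y\in\operatorname{dom}G$ and

$$Y^+=\operatorname{prox}_{\gamma G}\big(Y-\gamma h_t(W)+\theta(W-Y)\big)\tag{10}$$

all lie in the ball. Put $\Delta=\|Y^+-Y\|/\gamma$ and $e=Ct+(\Lambda+\theta/\gamma)\|W-Y\|$. Then

$$(V_t+G)(Y^+)\le(V_t+G)(Y)-\tfrac\gamma2\Delta^2+\gamma e^2,$$

and some $v\in\partial G(Y^+)$ satisfies $\|\nabla V_t(Y^+)+v\|\le2\Delta+e$.

*Proof.* The argument of the proximal map is $Y-\gamma(\nabla V_t(Y)+\epsilon)$, where $\|\epsilon\|\le e$. Thus

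$$v=(Y-Y^+)/\gamma-\nabla V_t(Y)-\epsilon\in\partial G(Y^+),$$

which gives the last claim. Add the subgradient inequality for $G$ at $Y^+$ to the quadratic upper bound for $V_t$ at $Y$. The change in $V_t+G$ is at most

$$-\gamma\Delta^2+\gamma e\Delta+\tfrac12\Lambda\gamma^2\Delta^2.$$

Now use $e\Delta\le\Delta^2/4+e^2$ and $\gamma\Lambda\le1/2$. ∎

### B.4 Controlling the mini-batch noise

Assume the hypotheses of Theorem 1, which imply $a>mb$. Let $\mathcal B_R$ be the closed ball of radius $R$ around $W^\circ$. Fix $R$ and apply Lemma 1 on $\mathcal B_{R+1}$. Below, $k_1\ge k_0$ is any index above a deterministic threshold. Neither this threshold nor the constants depend on $k_0$ or $k_1$.

Let $T=\inf\{k\ge k_1:W^k\notin\mathcal B_R\}$ and $\theta_k=8k^{mb-a}$, so that $8/k\le\theta_k\le1$ for $k\ge k_1$. Set $Y^{k_1}=W^{k_1}$. For $k<T$, define $Y^{k+1}$ by (10) with data $(W^k,Y^k,t_k,\gamma_k,\theta_k)$. Put $D_k=\|W^k-Y^k\|^2$ for $k\le T$, and $D_k=0$ for $k>T$.

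**Lemma 3 (Tracking).** For each $k>k_1$, with probability at least $1-3k^{-3}$,

$$D_k\le Ck^{-a-mb}\log k.\tag{11}$$

For deterministic runs, $D_k=0$.

*Proof.* On $\{k<T\}$, the noise $\xi^k=g^k-h_{t_k}(W^k)$ is centered given the past, and its norm is bounded by a constant $\nu>0$. Proximal maps are nonexpansive, so

$$D_{k+1}\le\big\|(1-\theta_k)(W^k-Y^k)-\gamma_k\xi^k\big\|^2.\tag{12}$$

This settles the deterministic case, where $\xi^k=0$.

Let $\lambda_{k+1}=\theta_k/(2\gamma_k^2\nu^2)$, which is a constant multiple of $k^{a+mb}$. Hoeffding's lemma states that $\mathbb E\exp Z\le\exp(M^2/2)$ for a centered variable with $|Z|\le M$. Expand (12) and apply this to the cross term. With $\mathbb E_k$ denoting expectation given the past,

$$\mathbb E_k\exp(\lambda_{k+1}D_{k+1})\le\exp\big(\lambda_{k+1}(1-\theta_k)^2(1+\theta_k)D_k+\theta_k/2\big).$$

This also holds on $\{k\ge T\}$, where $D_{k+1}=0$.

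Since $a+mb\le2$, for $k\ge3$ we have $\lambda_{k+1}/\lambda_k\le1+4/k\le1+\theta_k/2$. The coefficient of $D_k$ is therefore at most $(1-\theta_k/2)\lambda_k$. By Jensen's inequality, $M_k=\mathbb E\exp(\lambda_kD_k)$ satisfies

$$M_{k_1}=1,\qquad M_{k+1}\le\exp(\theta_k/2)\,M_k^{1-\theta_k/2}.$$

By induction, $M_k\le\exp(1)<3$. Markov's inequality gives $\mathbb P(\lambda_kD_k>3\log k)\le3k^{-3}$. ∎

Call $k$ *good* if $k_1\le k<T$ and (11) holds at $k$ and $k+1$. Choose

$$0<q<\min\{b,\ a+2b-1,\ 2a-mb-1\},\tag{13}$$

omitting the last entry for deterministic runs. Define

$$E_k=(V_{t_{k-1}}+G)(Y^k)+(k-1)^{-q},\qquad\Delta_k=\frac{\|Y^{k+1}-Y^k\|}{\gamma_k},$$

and put $\eta_k=k^{-(1+q-a)/2}$ and $\omega_k=\Delta_k+\eta_k$.

**Lemma 4 (Descent).** For every good $k$, there is $v^{k+1}\in\partial G(Y^{k+1})$ with

$$E_{k+1}\le E_k-\gamma_k\omega_k^2/C,\qquad\|\nabla V_{t_k}(Y^{k+1})+v^{k+1}\|\le C\omega_k.\tag{14}$$

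*Proof.* By nonexpansiveness,

$$\|W^{k+1}-W^\circ\|\le R+C\gamma_k+\|\operatorname{prox}_{\gamma_kG}(W^\circ)-W^\circ\|.$$

The last term tends to zero because $W^\circ\in\operatorname{dom}G$. Together with (11), this places $Y^k$ and $Y^{k+1}$ in $\mathcal B_{R+1}$ once $k_1$ is large. Lemma 2 then applies with $\Lambda=Ck^{mb}$, since $a>mb$. Its error satisfies

$$\gamma_ke_k^2\le C\big(k^{-a-2b}+k^{-2a+mb}\log k\big)=o(k^{-1-q}),$$

where the second term is absent for deterministic runs.

Replacing $t_{k-1}$ by $t_k$ changes $V$ by $O(k^{-1-b})=o(k^{-1-q})$. Also, $(k-1)^{-q}-k^{-q}\ge qk^{-1-q}$. Hence, for large $k_1$,

$$E_{k+1}\le E_k-\tfrac12\gamma_k\Delta_k^2-\tfrac q2k^{-1-q}.$$

The identity $\gamma_k\eta_k^2=\gamma k^{-1-q}$ gives the first claim. It also gives $e_k\le C\eta_k$, and Lemma 2 then gives the second. ∎

### B.5 Stationarity and boundedness

*Proof of Theorem 1(a).* By a countable union, it suffices to work on the event that all iterates lie in $\mathcal B_R$, for an integer $R$. The claim about activations follows from Proposition 2. In regime III, we also use that the forward pass is locally Lipschitz in $W$.

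On this event $T=\infty$. By Lemma 3 and Borel–Cantelli, almost surely all large $k$ are good and $W^k-Y^k\to0$. The sequence $E_k$ is bounded below, because $V_t+G$ is uniformly bounded below on $\mathcal B_{R+1}$. Thus (14) gives

$$\sum_k\gamma_k\omega_k^2<\infty.\tag{15}$$

Suppose that a limit point $\widehat W$ is not stationary in the sense appropriate to the regime. Then there is $\rho>0$ such that, for all large $k$,

$$\|Y^{k+1}-\widehat W\|\le2\rho\quad\Longrightarrow\quad\omega_k\ge\rho.$$

Otherwise $Y^{k+1}\to\widehat W$ and $\omega_k\to0$ along a subsequence. The gradients in (14) are bounded, so we may assume that they converge. Lemma 1(4) and the closedness of the graph of $\partial G$ would then make $\widehat W$ stationary.

Let $I=\{k:\|Y^{k+1}-\widehat W\|\le2\rho\}$. By (15),

$$\sum_{k\in I}\gamma_k<\infty,\qquad\sum_{k\in I}\|Y^{k+1}-Y^k\|\le\sum_{k\in I}\gamma_k\omega_k<\infty.$$

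Since $\sum_k\gamma_k=\infty$, the sequence $Y^k$ is infinitely often farther than $2\rho$ from $\widehat W$. It is also infinitely often within distance $\rho$. Each passage from a last point outside the larger ball to the smaller ball has length at least $\rho$ and uses only steps indexed by $I$. There are infinitely many disjoint such passages, which contradicts the second sum. ∎

*Proof of Theorem 1(b).* Choose $R$ so that

$$\{f+G\le(f+G)(W^\circ)+1\}\subset\mathcal B_{R-1},$$

and take $k_1=k_0$ large. With probability at least $1-\sum_{k>k_0}3k^{-3}\ge1-2k_0^{-2}$, inequality (11) holds for all $k$. For deterministic runs, it always does.

Suppose that $T<\infty$ on this event. Then $k_0,\dots,T-1$ are good. Lemmas 1 and 4 give

$$(f+G)(Y^T)\le E_T+Ct_{T-1}\le E_{k_0}+Ct_{k_0}\le(f+G)(W^\circ)+1$$

for large $k_0$. Hence $Y^T\in\mathcal B_{R-1}$, and (11) gives $W^T\in\mathcal B_R$. This contradicts the definition of $T$. ∎

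### B.6 Convergence of the whole sequence

*Proof of Theorem 2.* Under the hypotheses, every entry of the minimum in (13) exceeds $1-a\ge0$. Thus Theorem 1 applies, and we may choose $q>1-a$. We work on the event used in the proof of Theorem 1(a).

Put $r=(a+q-1)/2>0$ and $s_k=k^{-r}$. Then $b/r>q/r>1$ and

$$s_k^{b/r}=t_k,\qquad s_k^{q/r}=k^{-q},\qquad s_k^{b/r-1}\le s_k^{q/r-1}=\eta_k.\tag{16}$$

Define

$$H(W,s)=V_{s^{b/r}}(W)+G(W)+s^{q/r}$$

on $\mathcal B_{R+1}\times[0,t_0^{r/b}]$, and set $H=+\infty$ elsewhere. By Lemma 1, $H$ is lower semicontinuous.

The function $H$ is also definable, by Assumption 2 and Fact 3. In regime I, $V$ is built from the data by an antiderivative, a supremum, an infimum, compositions, arithmetic operations and real powers. In regime II it equals $f$. In regime III it is a parametric integral of a globally subanalytic function over a compact set.

Let $Z_{k+1}=(Y^{k+1},s_k)$, so that $H(Z_{k+1})=E_{k+1}$. For $(W,s)$ near $Z_{k+1}$, convexity of $G$, Lemma 1(2) and (16) give

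$$\begin{aligned}H(W,s)-H(Z_{k+1})\ge{}&\langle\nabla V_{t_k}(Y^{k+1})+v^{k+1},\,W-Y^{k+1}\rangle\\&-C\eta_k|s-s_k|-o(\|W-Y^{k+1}\|).\end{aligned}$$

By (14) and $\omega_k>0$, the point $Z_{k+1}$ locally minimizes $H+C\omega_k\|\cdot-Z_{k+1}\|$, with $C$ independent of $k$. By Fact 5, $H$ has a limiting subgradient of norm at most $C\omega_k$ there.

For large $k$, the sequence $E_k$ decreases strictly to a finite limit $E$. Apply Fact 4 and write $\varphi_k=\varphi(E_k-E)$. Concavity and (14) give

$$\varphi_k-\varphi_{k+1}\ge\varphi'(E_k-E)(E_k-E_{k+1})\ge\frac{\gamma_k\omega_k^2}{C\omega_{k-1}}.$$

Since $2\omega_k\le\omega_{k-1}+\omega_k^2/\omega_{k-1}$ and $\gamma_k\le\gamma_{k-1}$,

$$2\gamma_k\omega_k\le\gamma_{k-1}\omega_{k-1}+C(\varphi_k-\varphi_{k+1}).$$

Summation yields $\sum_k\gamma_k\omega_k<\infty$. Thus $Y^k$ has finite length and converges. The sequence $W^k$ has the same limit, and Theorem 1 gives its stationarity.

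For deterministic runs, $W^k=Y^k$. By (3), the activations are a locally Lipschitz function of $(W,\tau_2,\dots,\tau_L)\in\mathbb R^N\times[0,1]^{L-1}$. Each $\tau_l$ is monotone in $k$, so the activations also have finite length. ∎

### B.7 Complexity

*Proof of Theorem 3.* Apply Lemma 1 on a ball containing $\operatorname{dom}G$. Take $\Lambda=Ct^{-m}\ge1$ and $\theta=\gamma\Lambda\le1/2$. Define $Y^k$ by (10), starting from $Y^0=W^0$, and let $D_k=\|W^k-Y^k\|^2$. Both sequences stay in $\operatorname{dom}G$.

Inequality (12) gives $\mathbb ED_{k+1}\le(1-\theta)\mathbb ED_k+\gamma^2\nu^2$, with $\nu=0$ for deterministic runs. Therefore

$$\mathbb ED_k\le\gamma\nu^2/\Lambda,\qquad\mathbb Ee_k^2\le C(t^2+\gamma\Lambda\nu^2).$$

Sum the descent inequality of Lemma 2 and use its subgradient bound. This gives

$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla V_t(Y^k)+v^k\|^2\le C\Big(\frac1{\gamma K}+t^2+\gamma\Lambda\nu^2\Big).$$

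Let $\mathcal R(W)=\|W-\operatorname{prox}_G(W-\nabla V_t(W))\|$. Since $Y^k=\operatorname{prox}_G(Y^k+v^k)$, we have $\mathcal R(Y^k)\le\|\nabla V_t(Y^k)+v^k\|$. The function $\mathcal R$ is $3\Lambda$-Lipschitz, so

$$\mathcal R(W^k)^2\le2\mathcal R(Y^k)^2+18\Lambda^2D_k.$$

Taking expectations and averaging completes the proof. ∎

### B.8 Necessity

*Proof of Proposition 3.* Let $y_i$ be the label of sample $i$, and let $\pi_i$ be the distribution predicted for it by $W^*$. Pass to the limit in the first line of (3). Injectivity of $\sigma$ gives $(A_L^*)^\top\nabla\ell_i(z_{L+1})=0$, an identity that also appears in the source paper's proof.

Thus every column $\alpha$ of $A_L^*$ satisfies $\alpha_{y_i}=\langle\pi_i,\alpha\rangle$ for all $i$. Choose a sample whose label indexes a largest entry of $\alpha$. All entries of $\pi_i$ are positive, so $\alpha$ is constant. Hence $A_L^*p$ adds the same number to every logit, whatever $p$ is. The prediction is always $\operatorname{softmax}(c_L^*)$. ∎

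*Proof of Proposition 4.* Take all widths equal to one, input $1$, $\sigma=\mathrm{id}$, $L_\sigma=1$ and $\ell(z)=(z-1)^2/2$. Let $G$ constrain all biases to zero, $A_l=1$ for $l\ge2$, and $A_1=w\in[0,1]$. On this set let $G=w^2/2$. The unique stationary point is $w=1/2$, so the hypothesis gives $w^k\to1/2$.

By (3),

$$p_L-x_L=\tau_L(w-1),\qquad p_l-x_l=\frac{\tau_l}{1+\tau_l}(p_{l+1}-x_{l+1}).$$

The first identity forces $\tau_L^k\to0$. Since $\prod_{l=2}^L\tau_l=1/\mu_1$, the direction (4) for $w$ equals $P_k(w^k-1)$, where

$$P_k=\prod_{l=2}^{L-1}(1+\tau_l^k)^{-1}\in(0,1].$$

For large $k$ the constraint $w\in[0,1]$ is inactive, and

$$w^{k+1}-w^k=-\gamma_k\big(P_k(w^k-1)+w^{k+1}\big)=-\gamma_k\Big(\frac{1-P_k}2+o(1)\Big).$$

If $\limsup P_k<1$, then $w^k\to-\infty$, which is impossible. So $P_k\to1$ along a subsequence, and on that subsequence every $\tau_l^k$ tends to zero. ∎

*Proof of Corollary 1.* Put $b_L=0$, so that $\tau_l=k^{b_l-b_{l-1}}$. Proposition 4 shows that statement 1 implies statement 2.

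Conversely, let $b=\min_l(b_{l-1}-b_l)>0$ and $m_l=b_l/b$. This is regime I with $a=1$ and $mb=b_1<1$. Both (5) and (6) hold, so Theorems 1 and 2 apply. ∎
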